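# A Short Proof of the Fixed Point Theorems for OD Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the entries of an origin-destination (OD) table are independent Poisson counts and that only the row and column totals are recorded. Vanderbei and Iannone showed that the EM algorithm for this model fixes every vertex of the polytope of feasible tables. They also showed that it fixes the rank-one matrix with the recorded totals. When these totals are positive and there are at least two rows and two columns, that matrix is a saddle point of the likelihood. We give a short, self-contained proof of these results. Both statements about the rank-one matrix are read off from one identity, which expresses an EM step through the $2\times2$ minors of the current estimate. No tables or permutations are counted and no Hessian is expanded.

Key words: OD matrix estimation, EM algorithm, contingency table, saddle point.

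## 1 Introduction

Traffic enters a system through a finite set $I$ of input channels and leaves through a finite set $J$ of output channels. The numbers $Y_{ij}$ of trips from $i$ to $j$ are independent Poisson variables with unknown means $\Lambda=(\lambda_{ij})$. An observer sees only the row totals $m=(m_i)$ and the column totals $n=(n_j)$ of $Y$, whose common sum we denote by $N$ and assume to be positive.

Vanderbei and Iannone [11] analyzed the EM algorithm for estimating $\Lambda$ from these data. Their main result has three parts:

- every vertex of the convex hull of the tables with totals $m,n$ is a fixed point (their Theorem 1);
- the matrix $\Lambda^*=(m_in_j/N)$ is an interior fixed point (their Theorem 4 and Corollary 6);
- $\Lambda^*$ is not a local maximum of the likelihood (their Theorem 7).

The last part requires, as their proof does implicitly, that $m$ and $n$ each have at least two positive entries.

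Nearly all the work in [11] goes into the last two parts. The proof there uses a multinomial Vandermonde identity, the connectivity of the set of tables under $2\times2$ moves, and a ten-term expansion of a Hessian form.

Other routes are available. The second part amounts to the classical formula for the mean of the Fisher–Yates distribution. In the related model with fixed row totals, Plackett [9] found the saddle point for $2\times2$ tables. Forcina [4] notes that independence is stationary for tables of any size, and remarks that Plackett's saddle point argument does not extend readily. The shortest general proof that we can assemble from the literature writes the likelihood as the permanent of an $N\times N$ block matrix, following Barvinok [1, Theorem 1.7] (see also [3]). It then rescales this matrix and applies the theorem of Marcus and Newman [8] that the constant matrix is a strict local minimum of the permanent among doubly stochastic matrices. Written out in full, that proof counts the permutations producing each table and expands the permanent to second order.

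The proof below needs neither step. For any matrix with totals $m,n$, an entry's deviation from $m_in_j/N$ is $1/N$ times a sum of $2\times2$ minors. An EM step simply attaches a weight to each minor. At $\Lambda^*$ the minors vanish, so $\Lambda^*$ is fixed. For positive totals the weights there all equal $N/(N-1)>1$, so nearby matrices with the same totals are pushed away and have higher likelihood.

Section 2 recalls the EM operator. Section 3 treats the vertices. The argument there is the cycle argument of [11], shortened only by dropping the flow decomposition theorem. Section 4 contains the new proof, and Section 5 illustrates it.

### 1.1 Notations and Definitions

We follow the notation of [11]. For integer vectors $a$ and $b$, let $\mathcal R(a,b)$ be the set of nonnegative integer $I\times J$ matrices with row sums $a$ and column sums $b$. With the convention $0^0=1$, put

$$
\Lambda^R=\prod_{i,j}\lambda_{ij}^{r_{ij}},\qquad R!=\prod_{i,j}r_{ij}!,\qquad |\Lambda|=\sum_{i,j}\lambda_{ij},\qquad
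F_{a,b}(\Lambda)=\sum_{R\in\mathcal R(a,b)}\frac{\Lambda^R}{R!}.
$$

An empty sum is zero. If $a$ and $b$ are nonnegative and have the same sum, then any pairing of arrivals with departures gives an element of $\mathcal R(a,b)$. In that case $F_{a,b}$ is positive at every matrix with positive entries.

We abbreviate $\mathcal R(m,n)$ to $\mathcal R$ and $F_{m,n}$ to $F$. The $i$-th unit vector is $e_i$, the Euclidean norm is $\|\cdot\|$, and the *support* of a matrix is its set of nonzero cells. Finally,

$$
D_{ijkl}(A)=a_{ij}a_{kl}-a_{il}a_{kj}
$$

denotes a $2\times2$ minor of $A$.

## 2 The Likelihood and the EM Operator

For a nonnegative matrix $\Lambda$, the probability of the observed totals is

$$
L(\Lambda)=e^{-|\Lambda|}F(\Lambda).
$$

The EM algorithm [2] replaces $\Lambda$ by the conditional mean of $Y$ given these totals. Thus the *EM operator* is

$$
f(\Lambda)=\frac1{F(\Lambda)}\sum_{R\in\mathcal R}\frac{\Lambda^R}{R!}\,R, \tag{2.1}
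$$

defined wherever $F(\Lambda)>0$. When $\Lambda$ has positive entries, termwise differentiation gives

$$
\frac{\partial\log L}{\partial\lambda_{ij}}=\frac{f(\Lambda)_{ij}-\lambda_{ij}}{\lambda_{ij}}. \tag{2.2}
$$

## 3 Fixed Points at the Vertices

**Theorem 1** *If $S$ is an extreme point of $\operatorname{conv}(\mathcal R)$, then $f(S)=S$.*

**Proof.** We have $S\in\mathcal R$ and $S^S>0$, so it suffices to show that $S^R=0$ for every other $R\in\mathcal R$. Suppose that $R\ne S$ and $S^R>0$. Then the support of $R-S$ is nonempty and lies in the support of $S$. View the support of $R-S$ as the edge set of a bipartite graph on the rows and columns. The row and column sums of $R-S$ vanish, so no node has degree one. Hence the graph contains a cycle, necessarily of even length.

Let $U$ have entries $+1$ and $-1$ alternately along this cycle and zero elsewhere. Then $S+U$ and $S-U$ are distinct elements of $\mathcal R$ with midpoint $S$, a contradiction. $\square$

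## 4 The Interior Fixed Point

If a real matrix $A$ has row sums $m$ and column sums $n$, then

$$
Na_{ij}-m_in_j=\sum_{k\ne i,\;l\ne j}D_{ijkl}(A). \tag{4.1}
$$

Indeed, the sum of $a_{ij}a_{kl}-a_{il}a_{kj}$ over all $k,l$ is the left-hand side, and the terms with $k=i$ or $l=j$ are zero. The EM operator satisfies a weighted form of the same identity.

**Theorem 2** *For every nonnegative $\Lambda$ with $F(\Lambda)>0$,*

$$
Nf(\Lambda)_{ij}-m_in_j=\sum_{k\ne i,\;l\ne j}w_{ijkl}(\Lambda)\,D_{ijkl}(\Lambda),
\qquad
w_{ijkl}=\frac{F_{m-e_i-e_k,\;n-e_j-e_l}}{F}. \tag{4.2}
$$

**Proof.** Removing one trip from cell $(i,j)$ is a bijection from the tables in $\mathcal R$ with $r_{ij}\ge1$ onto $\mathcal R(m-e_i,n-e_j)$. Since $r/r!=1/(r-1)!$ for $r\ge1$, it gives

$$
\sum_{R\in\mathcal R}r_{ij}\frac{\Lambda^R}{R!}=\lambda_{ij}\,F_{m-e_i,\;n-e_j}(\Lambda). \tag{4.3}
$$

For $k\ne i$ and $l\ne j$, removing one trip from each of the cells $(i,j)$ and $(k,l)$ gives in the same way

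$$
\sum_{R\in\mathcal R}r_{ij}r_{kl}\frac{\Lambda^R}{R!}=\lambda_{ij}\lambda_{kl}\,F_{m-e_i-e_k,\;n-e_j-e_l}(\Lambda).
$$

Removing the trips from $(i,l)$ and $(k,j)$ instead leaves the same totals. Subtracting the two formulas, we see that the average of $D_{ijkl}(R)$ under the probabilities $\Lambda^R/(R!\,F(\Lambda))$ is $w_{ijkl}(\Lambda)D_{ijkl}(\Lambda)$. So (4.2) is the average of (4.1) over $A=R\in\mathcal R$. $\square$

**Remark:** The ingredients of this proof are classical. Formula (4.3) is a standard relation for the hypergeometric polynomials $F_{a,b}$; see [10] for their role in statistics. The agreement of the two removals is Gelfand's equation $\partial_{ij}\partial_{kl}F=\partial_{il}\partial_{kj}F$ [5]. For $2\times2$ tables it is the moment relation of Mantel and Hankey [7]. Our contribution is to sum these relations into (4.2) and to deduce the next two theorems from the sum.

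**Theorem 3** *If $\Lambda$ is nonnegative, has rank one, and satisfies $F(\Lambda)>0$, then $f(\Lambda)=\Lambda^*$. In particular, $\Lambda^*$ is a fixed point of $f$. It lies in the relative interior of $\operatorname{conv}(\mathcal R)$, and*

$$
\Lambda^*=\frac{\sum_{R\in\mathcal R}R/R!}{\sum_{R\in\mathcal R}1/R!}. \tag{4.4}
$$

**Proof.** The $2\times2$ minors of a rank-one matrix vanish, so (4.2) gives $f(\Lambda)=\Lambda^*$. This applies to $\Lambda^*$ itself, since $\Lambda^*$ is positive on the support of every $R\in\mathcal R$. Applied to the matrix of ones, it gives (4.4). Every element of $\mathcal R$ has positive weight in (4.4), so $\Lambda^*$ is in the relative interior. $\square$

**Theorem 4** *Suppose that $|I|,|J|\ge2$ and that all $m_i$ and $n_j$ are positive. As $\xi\to0$ through matrices with zero row and column sums,*

$$
f(\Lambda^*+\xi)=\Lambda^*+\frac N{N-1}\,\xi+O(\|\xi\|^2) \tag{4.5}
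$$

*and*

$$
\log\frac{L(\Lambda^*+\xi)}{L(\Lambda^*)}=\frac1{2(N-1)}\sum_{i,j}\frac{\xi_{ij}^2}{\lambda^*_{ij}}+O(\|\xi\|^3). \tag{4.6}
$$

*The matrix $\Lambda^*$ is a saddle point of $L$: it is a critical point, a strict local minimum among matrices with totals $m,n$, and a strict maximum on the ray $\{s\Lambda^*:s>0\}$. In particular, it is not a local maximum of $L$.*

**Proof.** We first find the weights in (4.2) at $\Lambda^*$. Formula (4.3) and Theorem 3 hold for any nonnegative integer totals with a common positive sum. Keep the rank-one matrix $\Lambda^*$ fixed, and let $k\ne i$ and $l\ne j$. Apply these two results first to the totals $(m,n)$ and the cell $(i,j)$, and then to the totals $(m-e_i,n-e_j)$ and the cell $(k,l)$. This gives

$$
\frac{F_{m-e_i,\;n-e_j}(\Lambda^*)}{F(\Lambda^*)}=\frac{m_in_j}{N\lambda^*_{ij}}=1,
\qquad
\frac{F_{m-e_i-e_k,\;n-e_j-e_l}(\Lambda^*)}{F_{m-e_i,\;n-e_j}(\Lambda^*)}=\frac{m_kn_l}{(N-1)\lambda^*_{kl}}=\frac N{N-1}.
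$$

Hence every weight $w_{ijkl}(\Lambda^*)$ equals $N/(N-1)$.

Now put $\Lambda=\Lambda^*+\xi$. The weights are smooth near $\Lambda^*$, so each is $N/(N-1)+O(\|\xi\|)$. The minors in (4.2) are $O(\|\xi\|)$, and by (4.1) their sum is $N\xi_{ij}$. Substitution in (4.2) proves (4.5).

By (2.2) and (4.5),

$$
\frac{\partial\log L}{\partial\lambda_{ij}}(\Lambda^*+\xi)=\frac{\xi_{ij}}{(N-1)\lambda^*_{ij}}+O(\|\xi\|^2).
$$

Taking $\xi=0$ shows that $\Lambda^*$ is critical, and integrating along the segment from $\Lambda^*$ to $\Lambda^*+\xi$ gives (4.6). The right-hand side of (4.6) is positive for all sufficiently small nonzero $\xi$ with zero row and column sums. Such $\xi$ exist because $|I|,|J|\ge2$.

Finally, $F$ is homogeneous of degree $N$ and $|\Lambda^*|=N$. Thus $L(s\Lambda^*)=(se^{1-s})^NL(\Lambda^*)$, which has a strict maximum at $s=1$. $\square$

**Remark:** Nothing is lost by assuming positive totals. A row or column with total zero vanishes in $\Lambda^*$ and in every $R\in\mathcal R$. On matrices that vanish in all such rows and columns, $L$ is the likelihood of the problem with those channels deleted. So $\Lambda^*$ fails to be a local maximum whenever $m$ and $n$ each have at least two positive entries. In the remaining case $\mathcal R=\{\Lambda^*\}$, the whole table is observed, and $\Lambda^*$ maximizes $L$.

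## 5 An Example

Take $m=n=(2,1)$, the example of [11]. The convex hull of $\mathcal R$ consists of the matrices

$$
\Lambda_p=\begin{bmatrix}1+p&1-p\\1-p&p\end{bmatrix},\qquad 0\le p\le1,
$$

and $\Lambda^*=\Lambda_{1/3}$. The sum in (4.2) has a single term. Its ingredients are

$$
\det\Lambda_p=3p-1,\qquad F_{(1,0),(1,0)}(\Lambda_p)=1+p,\qquad F(\Lambda_p)=\tfrac12(1+p)\bigl(2-3p(1-p)\bigr).
$$

Therefore $f(\Lambda_p)=\Lambda_q$, where

$$
q-\frac13=\frac{2}{2-3p(1-p)}\left(p-\frac13\right).
$$

The weight is $1$ at the two vertices and exceeds $1$ between them. At $p=1/3$ it is $3/2=N/(N-1)$. Direct differentiation gives $27/8$ for the second derivative of $\log L(\Lambda_p)$ at that point, in agreement with (4.6).

Two printed formulas in [11] differ from ours. The term $2p^2$ in the denominator of their $f(p)$ should be $3p^2$, and their final expression for the Hessian form lacks the positive factor $N/(N-1)$. Neither affects their conclusions.

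## 6 Concluding Remarks

The proofs above rely on no outside theorem. Under the hypotheses of Theorem 4 they also give somewhat more than the original argument, which examines perturbations supported on a $2\times2$ block. Formula (4.6) covers every direction that preserves the totals, and (4.5) gives the rate at which the EM algorithm leaves $\Lambda^*$.

Theorem 4 is local. Vanderbei and Iannone also suggested that $\Lambda^*$ minimizes $L$ on all of $\operatorname{conv}(\mathcal R)$. This follows from deeper known results, which our argument does not replace. For positive totals and $\Lambda\in\operatorname{conv}(\mathcal R)$, form the $N\times N$ doubly stochastic matrix whose $(i,j)$ block has size $m_i\times n_j$ and constant entry $\lambda_{ij}/(m_in_j)$. By [1, Theorem 1.7], $L(\Lambda)$ is its permanent times a positive constant depending only on $m$ and $n$. The Egorychev–Falikman theorem (see [6]) states that the permanent is minimized over doubly stochastic matrices when all entries equal $1/N$, and this is the case $\Lambda=\Lambda^*$.
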